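\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\tD}{\widetilde{D}}
\newcommand{\mm}{\mathbf{m}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{Correlation Detection against Curved Alternatives\\ and an Operational Interpretation of D-Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hayashi and Tomamichel showed that the Hoeffding exponent, the strong converse exponent and the second order term of correlation detection are given by single-copy divergences, minimized over the alternative hypothesis. We determine how far these formulas extend when the alternative consists of copies of an unknown state from a smooth model on a finite-dimensional system, and the null state is near a full-rank point of the model. The formulas hold exactly on a neighborhood of that point (the strong converse formula for a bounded range of rates) if and only if the model is D-invariant near it, in the sense of Holevo's estimation theory. Neither convexity nor symmetry is needed. For every smooth model we also find the Stein exponent to leading order near such a point, and with it the sharp factor by which the single-copy formula can fail there. For depolarized pure states drawn from a compact manifold without boundary, the formulas hold near the model if and only if the manifold is a complex projective variety.
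\end{abstract}

\section{Introduction}

The error exponents of a composite quantum hypothesis test are in general limits over many copies, and one would like to know when a single copy suffices to compute them. A benchmark is the correlation detection problem of Hayashi and Tomamichel~\cite{HT}. They test $\rho_{AB}^{\otimes n}$ against all states $\tau_A^{\otimes n}\otimes\sigma_{B^n}$, and express the optimal errors through R\'enyi divergences minimized over the single-copy states $\tau_A\otimes\sigma_B$. Suppose now that more is known about $\sigma_B$, for example that it is a noisy Slater determinant, or a noisy pure state with real amplitudes. Do the formulas survive? We study this question for a closed set $\cF$ of states on $\mathbb C^d$, called the \emph{model}.
\begin{description}[itemsep=0mm]
\item[null hypothesis] The $n$ systems are in the state $\rho^{\otimes n}$.
\item[alternative hypothesis] They are in a state $\eta^{\otimes n}$ with $\eta\in\cF$ unknown.
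\end{description}
Let $\hat\alpha_n(\mu)$ be the least error of the first kind among tests whose error of the second kind is at most $\mu$ for every $\eta\in\cF$. The model $\{\tau_A\otimes\sigma_B\}$ gives the problem of~\cite{HT}, up to a polynomial factor in $\mu$.

Two features of this model appear in~\cite{HT}. One is a universal state that commutes with all the tensor powers in the alternative. The other is less prominent: in their Appendix~C, a function of the modular operator is seen to map the tangent space of the model onto itself. We show that, near the model, the first feature can be dispensed with and the second is decisive.

\paragraph*{Main Results.}
Call $\sigma\in\cF$ \emph{regular} if it has full rank and $\cF$ is a $C^2$ manifold near $\sigma$. The model is \emph{D-invariant} at $\sigma$ if its tangent space there is preserved by the maps $X\mapsto\sigma^{it}X\sigma^{-it}$. We write $D(\rho\|\cF)$, $D_s(\rho\|\cF)$ and $\tD_s(\rho\|\cF)$ for the minima over $\cF$ of the relative entropy, the Petz divergence and the sandwiched divergence.

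Suppose that $\cF$ is D-invariant at all its points near a regular point $\sigma_0$, and fix $a>1$. We prove that every $\rho$ in a neighborhood of $\sigma_0$ satisfies
\begin{align}
\lim_{n\to\infty}-\frac1n\log\hat\alpha_n(e^{-nR})&=\sup_{0<s<1}\frac{1-s}{s}\big(D_s(\rho\|\cF)-R\big),\label{eq:H}\\
\lim_{n\to\infty}-\frac1n\log\big(1-\hat\alpha_n(e^{-nR})\big)&=\sup_{s>1}\frac{s-1}{s}\big(R-\tD_s(\rho\|\cF)\big),\label{eq:SC}\\
\lim_{n\to\infty}\hat\alpha_n\big(e^{-nD(\rho\|\cF)-\sqrt n\,r}\big)&=\Phi\Big(r\big/\sqrt{V(\rho\|\sigma^*)}\Big).\label{eq:SO}
\end{align}
Here \eqref{eq:H} holds for all $R>0$, \eqref{eq:SC} for $0<R\le\tD_a(\rho\|\cF)$, and \eqref{eq:SO} for $\rho\notin\cF$ and all real $r$. The state $\sigma^*$ minimizes the relative entropy, $V$ is the information variance and $\Phi$ is the standard normal distribution function.

Our second result shows that no further smooth model has this property, and measures the failure. Let $\sigma$ be any regular point. Choose a basis $X_1,\dots,X_q$ of the observables whose mean vanishes at $\sigma$ and, to first order, along $\cF$. Put $\mm_j=\tr[\rho X_j]$ and
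\begin{align}
Z_{jk}=\tr[\sigma X_jX_k],\qquad
\Lambda=\int_0^1 Z(Z^{-1}Z^T)^u\,du,\qquad
\Gamma_{jk}=\int_0^1\tr[\sigma^{1-u}X_j\sigma^uX_k]\,du.\label{eq:matrices}
\end{align}
Thus $\Lambda$ is the logarithmic operator mean of $Z$ and its transpose. As $\rho\to\sigma$, the Stein exponent $S(\rho\|\cF)$ and its single-copy candidate obey
\begin{align}
S(\rho\|\cF)&=\tfrac12\,\mm^T\Lambda^{-1}\mm+O\big(\|\rho-\sigma\|_1^{5/2}\big),\label{eq:S}\\
D(\rho\|\cF)&=\tfrac12\,\mm^T\Gamma^{-1}\mm+O\big(\|\rho-\sigma\|_1^{3}\big).\label{eq:D}
\end{align}
The two quadratic forms agree if and only if $\cF$ is D-invariant at $\sigma$. Their ratio is at least
\begin{align}
c(\kappa):=\frac{2(\kappa-1)}{(\kappa+1)\log\kappa},\qquad c(1):=1,
\end{align}
where $\kappa$ is the condition number of $\sigma$, and this bound is attained.

Finally, let $\sigma_B$ in the correlation detection problem be a depolarized pure state from a compact submanifold $\cM$ of projective space, without boundary, and let $\tau_A$ have full rank. Then the formulas hold near the model if and only if $\cM$ is a complex algebraic variety. They hold for Slater determinants, and they fail by the full factor $c(\kappa)$ for real amplitudes.

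These results are local in $\rho$, so they do not contain the theorems of~\cite{HT}, which treat one model and all null states. An example in Section~\ref{sc:examples} shows that locality cannot be removed in general.

\paragraph*{Related Work.}
Berta, Brand\~ao and Hirche~\cite{BBH} expressed the composite Stein exponent as a regularized relative entropy and showed that regularization can be necessary. Mosonyi, Szil\'agyi and Weiner~\cite{MSW} showed that an alternative with two elements can be harder than each of its members. They also proved equality for finitely many pure states, and for finite alternatives that commute with the null state. Single-copy formulas are further known for models with a large symmetry group, such as product states~\cite{Burri} and the states of a subalgebra~\cite{GR}.

The closest work is that of Beigi, Rubboli and Tomamichel~\cite{BRT}. For convex alternatives whose polar sets are closed under tensor products, they characterize additivity at a given $\rho$ by a linear inequality along the modular orbit of the optimizer. Their inequality is our condition~\eqref{eq:slack} without its quadratic term. That term is what lets us treat curved models, whose convex hull may well contain $\rho$. To our knowledge, neither a criterion for general smooth models nor the expansion~\eqref{eq:S} was known.

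D-invariance comes from quantum estimation~\cite{Holevo,HM}, where $Z$ is familiar from the Holevo bound. Its relation to complex tangent spaces of pure state models goes back to Fujiwara and Nagaoka~\cite{FN}. The form of~\eqref{eq:S} is suggested by local asymptotic normality~\cite{KG} and by Gaussian tests with nuisance parameters~\cite{KH}, although the proof uses neither. We borrow complex interpolation of trace functionals from~\cite{Beigi,SBT}, and the use of the symmetric subspace from~\cite{CKR,HT}.

\paragraph*{Outline.}
Section~\ref{sc:pre} fixes notation. Section~\ref{sc:renyi} proves that the minimized divergences are additive up to a logarithmic term. Its main step, Proposition~\ref{pr:interp}, applies to arbitrary sets of states. Section~\ref{sc:prob} defines the operational quantities, and Sections~\ref{sc:hoeffding}--\ref{sc:second} establish \eqref{eq:H}--\eqref{eq:SO}. Section~\ref{sc:general} proves \eqref{eq:S} and the necessity of D-invariance, and Section~\ref{sc:examples} contains the examples.

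\section{Notation and Preliminaries}\label{sc:pre}

Logarithms are natural, $\|\cdot\|_p$ is the Schatten norm, and $\dist$ refers to $\|\cdot\|_1$. A state of full rank is called \emph{faithful}.

\subsection{Smooth Models and D-Invariance}

A model is a non-empty closed set $\cF$ of states on $\mathbb C^d$. A faithful $\sigma\in\cF$ is regular if $\cF$ coincides near $\sigma$ with an embedded $C^2$ submanifold without boundary. We denote the tangent space by $T_\sigma$ and put
\begin{align}
N_\sigma:=\{X=X^\dagger:\ \tr[X\sigma]=0\text{ and }\tr[X\delta]=0\text{ for all }\delta\in T_\sigma\}.
\end{align}
Conversely, $T_\sigma$ consists of the traceless Hermitian matrices annihilated by $N_\sigma$.

For each regular point $\sigma_0$ there is a constant $C_0$ such that
\begin{align}
\dist(\eta-\sigma,T_\sigma)\le C_0\|\eta-\sigma\|_1^2,\qquad
\dist(\sigma+\delta,\cF)\le C_0\|\delta\|_1^2\label{eq:curv}
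\end{align}
for all $\sigma\in\cF$ near $\sigma_0$, all $\eta\in\cF$ and all $\delta\in T_\sigma$. This is Taylor's theorem when $\eta-\sigma$ and $\delta$ are small. Otherwise it follows by enlarging $C_0$. In particular,
\begin{align}
|\tr[X\eta]|\le C_0\|X\|_\infty\|\eta-\sigma\|_1^2\qquad\text{for }X\in N_\sigma,\ \eta\in\cF.\label{eq:curv2}
\end{align}

The \emph{modular operator} $\Delta:X\mapsto\sigma X\sigma^{-1}$ is positive definite for the inner product
\begin{align}
\langle X,Y\rangle:=\tr[\sigma X^\dagger Y],\qquad\text{and}\qquad \langle X,\Delta Y\rangle=\langle Y^\dagger,X^\dagger\rangle.\label{eq:inner}
\end{align}
D-invariance at $\sigma$ means $\Delta^{it}T_\sigma=T_\sigma$ for all real $t$. Equivalently, $\Delta$ preserves $T_\sigma+iT_\sigma$, or equivalently $N_\sigma+iN_\sigma$. Holevo's commutation operator is a multiple of $(1-\Delta)(1+\Delta)^{-1}$, so this agrees with the usual definition. We say that $\cF$ is D-invariant \emph{near} $\sigma_0$ if it is D-invariant at all its points in some neighborhood of $\sigma_0$.

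\subsection{Permutation Invariance and Universal State}

Let $\mathbb M$ be the space of $d\times d$ matrices with the Hilbert--Schmidt inner product. The symmetric subspace of $\mathbb M^{\otimes n}$ is the algebra of permutation invariant operators on $(\mathbb C^d)^{\otimes n}$. We denote the projector onto it by $\Pi$ and its dimension by $g_n=\binom{n+d^2-1}{n}\le(n+1)^{d^2-1}$. Averaging the projectors onto $U^{\otimes n}$ over the unit sphere of $\mathbb M$ gives $\Pi/g_n$. Hence every permutation invariant $w$ satisfies
\begin{align}
\|w\|_2^2\le g_n\max_{\|U\|_2=1}\big|\tr[w\,U^{\otimes n}]\big|^2.\label{eq:sym}
\end{align}

\begin{lemma}\label{lm:universal}
Every non-empty compact set $\cG$ of positive semi-definite matrices contains elements $Y_1,\dots,Y_{g_n}$, not necessarily distinct, such that $Y^{\otimes n}\le\sum_jY_j^{\otimes n}$ for all $Y\in\cG$.
\end{lemma}

\begin{proof}
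We use Auerbach's argument. The real span of the operators $Y^{\otimes n}$ has dimension at most $g_n$. Among its bases made of such operators, choose one that maximizes the absolute value of the determinant. By Cramer's rule, every $Y^{\otimes n}$ has coefficients in $[-1,1]$ in this basis. The inequality follows, and adding further terms preserves it.
\end{proof}

Taking $\cG=\cF$, we obtain a mixture $\omega_n$ of tensor powers from $\cF$ with
\begin{align}
\eta^{\otimes n}\le g_n\,\omega_n\qquad\text{for all }\eta\in\cF.\label{eq:universal}
\end{align}
It is faithful if $\cF$ has a regular point. It need not commute with the states that it dominates.

\subsection{R\'enyi Divergence}

We use the divergences
\begin{align}
D_s(\rho\|\sigma)=\frac{\log\tr[\rho^s\sigma^{1-s}]}{s-1},\qquad
\tD_s(\rho\|\sigma)=\frac{s}{s-1}\log\big\|\sigma^{\frac{1-s}{2s}}\rho\,\sigma^{\frac{1-s}{2s}}\big\|_s,
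\end{align}
with the usual conventions on supports. Let $\DD_s$ stand for $D_s$ if $0<s<1$, for $D$ if $s=1$, and for $\tD_s$ if $s>1$. It is non-decreasing in $s$ and obeys data processing. In its second argument it is lower semi-continuous and non-increasing for the operator order~\cite{Tom}. Data processing and the classical Pinsker inequality for R\'enyi divergences~\cite{vEH} give
\begin{align}
\DD_s(\rho\|\sigma)\ge\tfrac12\min\{s,1\}\,\|\rho-\sigma\|_1^2.\label{eq:pinsker}
\end{align}
The derivative of $\tD_s(\rho\|\sigma)$ at $s=1$ is half the variance $V(\rho\|\sigma)=\tr[\rho(\log\rho-\log\sigma)^2]-D(\rho\|\sigma)^2$~\cite{Tom}. Finally, suppose that $\sigma$ is faithful and has $v$ distinct eigenvalues. Pinching $\rho$ with the spectral projectors of $\sigma$ lowers $\tD_s(\rho\|\sigma)$ by an amount between $0$ and $\log v$ when $1<s\le2$~\cite[Lem.~3]{HT}.

\section{R\'enyi Divergence from a Smooth Model}\label{sc:renyi}

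\subsection{Characterization of the Minimizers}

\begin{lemma}\label{lm:min}
Let $\sigma_0$ be regular and $a>1$. There is a $C^2$ parametrization $x\mapsto\sigma(x)$ of a neighborhood of $\sigma_0$ in $\cF$, consisting of regular points, by a closed ball $\cB$, with the following properties. For all $\rho$ in a neighborhood of $\sigma_0$ and all $s\in(0,a]$, the function $x\mapsto\DD_s(\rho\|\sigma(x))$ is strictly convex, and $\DD_s(\rho\|\cdot)$ has a unique minimizer over $\cF$. The minimizer lies in $\sigma(\cB)$ and tends to $\sigma_0$ as $\rho\to\sigma_0$, uniformly in $s$.
\end{lemma}

\begin{proof}
Put $f_s=\DD_s/s$. For faithful states, $\log\tr[\rho^s\sigma^{1-s}]$ vanishes at $s=0$ and $s=1$, and the logarithm defining $\tD_s$ vanishes at $s=1$. So $f_s(\rho\|\sigma)$ extends to a jointly real analytic function on each of the ranges $s\in[0,1]$ and $s\in[1,a]$. In particular, $\sup_sf_s(\rho\|\sigma_0)\to0$ as $\rho\to\sigma_0$. By \eqref{eq:pinsker} we have $f_s(\rho\|\eta)\ge\|\rho-\eta\|_1^2/(2a)$ for every $\eta$, so all minimizers tend to $\sigma_0$ uniformly.

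Take a chart with $\sigma(0)=\sigma_0$. The same inequality shows that the Hessian of $x\mapsto f_s(\sigma_0\|\sigma(x))$ at $0$ is positive definite, uniformly in $s$. By uniform continuity it remains so for $x$ in a small ball and $\rho$ near $\sigma_0$. Uniqueness follows.
\end{proof}

For faithful $\rho,\sigma$ and $s\ne1$ we define a number $\theta\in(0,1)$ and a state $\xi$ by
\begin{align}
\theta=1-s,\quad\xi\propto\sigma^{\frac\theta2}\rho^s\sigma^{\frac\theta2}\quad\text{if }s<1;\qquad
\theta=1-\frac1s,\quad\xi\propto\big(\sigma^{-\frac\theta2}\rho\,\sigma^{-\frac\theta2}\big)^s\quad\text{if }s>1.\label{eq:xi}
\end{align}
We also set $Y=\sigma^{-1/2}\xi\sigma^{-1/2}$. For the model $\{\tau_A\otimes\sigma_B\}$, the next lemma says that $\tr_A\xi=\sigma_B$. For $s>1$ this is the fixed-point equation of~\cite[Lem.~5]{HT}, and we follow its derivation.

\begin{lemma}\label{lm:normal}
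Let $\rho$ be faithful and $s\neq1$. Suppose that $\DD_s(\rho\|\cdot)$ is minimized over $\cF$ at a regular point $\sigma$ where $\cF$ is D-invariant. Then $\sigma^{it}Y\sigma^{-it}-1\in N_\sigma$ for all real $t$.
\end{lemma}

\begin{proof}
Let $\gamma=\theta$ if $s<1$ and $\gamma=-\theta$ if $s>1$. The relevant trace functional is $\tr[\rho^s\sigma^\gamma]$ in the first case and $\tr[(\rho^{1/2}\sigma^\gamma\rho^{1/2})^s]$ in the second. In both cases its derivative in a direction $\delta$ is a positive multiple of
\begin{align}
\tr\big[\xi\,\sigma^{-\frac\gamma2}(\partial_\delta\sigma^\gamma)\sigma^{-\frac\gamma2}\big]=\tr\big[Y\,j(\Delta)(\delta)\big],\qquad
j(x)=\frac{x^{\gamma/2}-x^{-\gamma/2}}{x^{1/2}-x^{-1/2}},\quad j(1)=\gamma.
\end{align}
The equality is the divided difference formula for $\partial_\delta\sigma^\gamma$. This expression vanishes on $T_\sigma$, and by linearity on $T_\sigma+iT_\sigma$. Since $j$ has no zeros, D-invariance implies that $j(\Delta)$ maps the latter space onto itself. So $Y$ annihilates $T_\sigma$, and by invariance so does $\sigma^{it}Y\sigma^{-it}$. Finally, $\tr[\sigma Y]=1$.
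\end{proof}

\subsection{An Interpolation Inequality}

If $\cF$ is flat, Lemma~\ref{lm:normal} gives $\tr[\eta\,\sigma^{it}Y\sigma^{-it}]=1$ on $\cF$. If $\cF$ is curved, this quantity can exceed one, and its $n$-th power is then exponentially large. We compensate with a quadratic polynomial. The required estimate is proved in Appendix~\ref{app:two}.

\begin{lemma}\label{lm:two}
Let $\xi\ge\lambda1$ be a state with $\lambda>0$, and let $\zeta\in\mathbb C$ satisfy $|\zeta|^2\le\frac{\lambda^2}{10}\re\zeta$. Define
\begin{align}
P_\zeta(G):=(1+\zeta)\big(\tr[\xi^{1/2}G]\big)^2-\zeta\tr[G^2].
\end{align}
For a matrix $K\ne0$, put $E=K^\dagger K$ and $\mu=\tr[\xi E]$. Then every $U$ with $\|U\|_2=1$ satisfies
\begin{align}
|P_\zeta(UK)|\le\mu\Big(1-\frac\lambda2\,\re\zeta\,\|E/\mu-1\|_2^2\Big).
\end{align}
\end{lemma}

\begin{proposition}\label{pr:interp}
Let $\cF$ be any set of states, let $\sigma$ and $\xi\ge\lambda1$ be faithful states with $\lambda>0$, and let $0<\theta<1$. Suppose that $Y=\sigma^{-1/2}\xi\sigma^{-1/2}$ satisfies
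\begin{align}
\tr\big[\eta\,\sigma^{it}Y\sigma^{-it}\big]\le1+\frac{(1-\theta)\lambda^3}{160}\,\|\eta-\sigma\|_1^2\qquad\text{for all }\eta\in\cF,\ t\in\mathbb R.\label{eq:slack}
\end{align}
Then, for every $n$ and every faithful mixture $\omega$ of states $\eta^{\otimes n}$ with $\eta\in\cF$,
\begin{align}
\tr\Big[\big(\sigma^{-\theta/2}\xi\sigma^{-\theta/2}\big)^{\otimes n}\,\omega^\theta\Big]\le(3g_n)^\theta.\label{eq:interp}
\end{align}
\end{proposition}

\begin{proof}
Write $G_0=\xi^{1/2}$, a unit vector in $\mathbb M$. Let $\Sigma$ be the swap operator on $\mathbb C^d\otimes\mathbb C^d$ minus $G_0\otimes G_0$. Then $\tr[\Sigma(G\otimes G')]=\tr[GG']-\tr[G_0G]\tr[G_0G']$. Consequently $\Sigma\in G_0^\perp\otimes G_0^\perp$, and $\|\Sigma\|_2^2=d^2-1$. With $k=\lfloor n/2\rfloor$, define
\begin{align}
w_\zeta:=\Pi\Big[(G_0^{\otimes2}-\zeta\Sigma)^{\otimes k}\otimes G_0^{\otimes(n-2k)}\Big]
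=\sum_{j=0}^k\binom kj(-\zeta)^j\,\Pi\big[\Sigma^{\otimes j}\otimes G_0^{\otimes(n-2j)}\big].
\end{align}
The summands are orthogonal, because they have different numbers of factors in $G_0^\perp$. Moreover, $\Sigma^{\otimes j}\otimes G_0^{\otimes(n-2j)}$ is orthogonal to its image under any permutation that does not preserve the set of the first $2j$ positions. Its projection therefore has squared norm at most $d^{2j}/\binom n{2j}$. Since $\binom kj^2\le\binom n{2j}$, we get
\begin{align}
\|w_\zeta\|_2^2\le\sum_{j\ge0}(d|\zeta|)^{2j}\le e^{2d^2|\zeta|^2}\qquad\text{if }d|\zeta|\le\tfrac12.\label{eq:wnorm}
\end{align}

On the strip $0\le\re z\le1$, consider the bounded holomorphic functions
\begin{align}
\zeta(z)=\frac{\lambda^2}{10}\cdot\frac{z-\theta}{z+1},\qquad
F(z)=e^{-\frac{z}{100(1+z)}}\;\omega^{z/2}\,(\sigma^{-z/2})^{\otimes n}\,w_{\zeta(z)}.
\end{align}
On the line $z=it$ the powers of $\omega$ and $\sigma$ are unitary. Using \eqref{eq:wnorm} and $d\lambda\le1$, we find
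\begin{align}
\|F(it)\|_2^2\le\exp\Big(-\frac1{50}\,\frac{t^2}{1+t^2}+\frac1{50}\,\frac{t^2+\theta^2}{1+t^2}\Big)\le e^{\theta/50}.
\end{align}

Now let $z=1+it$ and $\zeta=\zeta(z)$. We have
\begin{align}
\re\frac{z-\theta}{z+1}=\frac{2(1-\theta)+t^2}{4+t^2}\ge\max\bigg\{\frac{1-\theta}2,\ \Big|\frac{z-\theta}{z+1}\Big|^2\bigg\},
\end{align}
so Lemma~\ref{lm:two} applies and $\re\zeta\ge(1-\theta)\lambda^2/20$. Fix $\eta\in\cF$, take $K=\eta^{1/2}\sigma^{-z/2}$, and let $y\le1/40$ be the quadratic term in \eqref{eq:slack}. The hypothesis says that $\mu\le1+y$. As $\eta$ and $\sigma$ have unit trace, the triangle and H\"older inequalities give
\begin{align}
\|\eta-\sigma\|_1\le2\|\eta/\mu-\sigma\|_1=2\big\|\sigma^{\bar z/2}(E/\mu-1)\sigma^{z/2}\big\|_1\le2\|E/\mu-1\|_2.
\end{align}
The lemma thus yields $|P_\zeta(UK)|\le(1+y)(1-y)\le1$. The operator $K^{\otimes n}w_\zeta$ is permutation invariant, and
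\begin{align}
\tr\big[K^{\otimes n}w_\zeta\,U^{\otimes n}\big]=P_\zeta(UK)^k\,\big(\tr[G_0UK]\big)^{n-2k},\qquad|\tr[G_0UK]|^2\le\mu\le2.
\end{align}
By \eqref{eq:sym}, $\|K^{\otimes n}w_\zeta\|_2^2\le2g_n$. Averaging over $\eta$ gives $\|F(1+it)\|_2^2\le2g_n$.

The three-lines theorem now gives $\|F(\theta)\|_2^2\le e^{\theta/50}(2g_n)^\theta$. Since $\zeta(\theta)=0$ and $w_0=G_0^{\otimes n}$, the left side of \eqref{eq:interp} is at most $e^{\theta/50}\|F(\theta)\|_2^2\le(3g_n)^\theta$.
\end{proof}

\subsection{Uniform Asymptotic Additivity}

The following statement takes the place of~\cite[Lem.~7 and Prop.~8]{HT}.

\begin{proposition}\label{pr:add}
Let $\cF$ be D-invariant near a regular point $\sigma_0$, and let $a>1$. There is a neighborhood $\cU$ of $\sigma_0$, consisting of faithful states to which Lemma~\ref{lm:min} applies, such that
\begin{align}
\big|\DD_s(\rho^{\otimes n}\|\omega_n)-n\,\DD_s(\rho\|\cF)\big|\le\log(3g_n)
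\end{align}
for all $\rho\in\cU$, all $n$ and all $s\in(0,1)\cup(1,a]$.
\end{proposition}

\begin{proof}
Let $\sigma$ be the minimizer of order $s$. The upper bound on $\DD_s(\rho^{\otimes n}\|\omega_n)$ follows from $\sigma^{\otimes n}\le g_n\omega_n$.

For the lower bound, take $\theta$ and $\xi$ from \eqref{eq:xi}. The matrix $Y$ is analytic in $(s,\rho,\sigma)$ on each of the ranges $s\in[0,1]$ and $s\in[1,a]$. It equals $1$ when $\rho=\sigma$, and also when $s=0$. Since $1-\theta=\min\{s,1/s\}$, Lemma~\ref{lm:min} shows that $\|Y-1\|_\infty/(1-\theta)\to0$ and $\xi\to\sigma_0$ as $\rho\to\sigma_0$, uniformly in $s$. Let $\lambda$ be half the least eigenvalue of $\sigma_0$. For $\cU$ small enough, Lemma~\ref{lm:normal} and \eqref{eq:curv2} then imply \eqref{eq:slack} for all $s$ at once. So \eqref{eq:interp} holds with $\omega=\omega_n$.

For $s<1$ it reads $\tr[(\rho^s)^{\otimes n}\omega_n^{1-s}]\le(3g_n)^{1-s}(\tr[\rho^s\sigma^{1-s}])^n$, which is the claim.

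For $s>1$, put $B=\sigma^{\theta/2}\xi^{1/(2s)}$ and $C=\sigma^{-\theta/2}\xi^{1/2}$. Then $\rho=e^{\theta\tD_s(\rho\|\sigma)}BB^\dagger$ and $\tr[C^\dagger B\xi^{\theta/2}]=1$. H\"older's inequality with exponents $2$, $2s$ and $2/\theta$ gives
\begin{align}
1\le\big\|\omega_n^{\theta/2}C^{\otimes n}\big\|_2^2\,\big\|\omega_n^{-\theta/2}B^{\otimes n}\big\|_{2s}^2
\le(3g_n)^\theta\exp\Big(\theta\tD_s(\rho^{\otimes n}\|\omega_n)-n\theta\tD_s(\rho\|\sigma)\Big).
\end{align}
Taking logarithms and dividing by $\theta$ finishes the proof.
\end{proof}

\section{Problem Definition and Operational Quantities}\label{sc:prob}

A test is an operator $0\le Q\le1$ on $n$ copies, whose outcome $Q$ accepts the null hypothesis. We define
\begin{align}
\hat\alpha_n(\mu)&:=\min\big\{\tr[\rho^{\otimes n}(1-Q)]:\ \tr[\eta^{\otimes n}Q]\le\mu\text{ for all }\eta\in\cF\big\},\\
S(\rho\|\cF)&:=\sup\big\{R\ge0:\ \hat\alpha_n(e^{-nR})\to0\big\}.
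\end{align}
An optimal test may be taken permutation invariant. The universal state of~\cite[Lem.~1]{HT} is a mixture of tensor powers and dominates all permutation invariant states up to a polynomial factor. Hence allowing arbitrary $\sigma_{B^n}$ in the model $\{\tau_A\otimes\sigma_B\}$ changes $\mu$ only by that factor.

We rely on the known results for a simple alternative. If $\cF=\{\sigma\}$ and $\rho,\sigma$ are faithful, then \eqref{eq:H} holds for all $R>0$~\cite{Hayashi,Nagaoka}, \eqref{eq:SC} holds for all $R>0$~\cite{MO}, and \eqref{eq:SO} holds if $\rho\ne\sigma$~\cite{Li,TH}. Replacing $\cF$ by one of its members cannot increase $\hat\alpha_n$.

We also need two elementary bounds. There is a constant $c_0>0$, depending only on $d$, such that for all models $\cG,\cG'$ and all $0<u<1$,
\begin{align}
S(\rho\|\cG)&\ge c_0\dist(\rho,\cG)^2,\label{eq:tomo}\\
S(\rho\|\cG\cup\cG')&\ge\min\big\{(1-u)S(\rho\|\cG),\ uS(\rho\|\cG')\big\}.\label{eq:split}
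\end{align}
For the first, fix an informationally complete measurement. For each $\eta\in\cG$, some outcome probability differs from that of $\rho$ by at least $c_1\dist(\rho,\cG)$, where $c_1>0$ depends only on the measurement. Accept if all observed frequencies are within half this amount of their values for $\rho$, and apply Hoeffding's inequality. For the second, run the two tests on disjoint sets of copies and accept if both do.

\section{Hoeffding Bound}\label{sc:hoeffding}

\begin{theorem}\label{th:H}
Let $\cF$ be D-invariant near a regular point, and let $\cU$ be as in Proposition~\ref{pr:add}. Then \eqref{eq:H} holds for all $\rho\in\cU$ and $R>0$.
\end{theorem}

Given Section~\ref{sc:renyi}, the argument of~\cite[Sec.~V]{HT} applies.

\subsection{Proof of Achievability}

Fix $s\in(0,1)$ and put $d_n=D_s(\rho^{\otimes n}\|\omega_n)$. Let $Q$ project onto the non-negative part of $\rho^{\otimes n}-e^\nu\omega_n$. The inequality of Audenaert \emph{et al.}~\cite{Aud} states that
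\begin{align}
\tr[\rho^{\otimes n}(1-Q)]+e^\nu\tr[\omega_nQ]\le e^{(1-s)(\nu-d_n)}.
\end{align}
Choose $s\nu=nR+\log g_n-(1-s)d_n$. By \eqref{eq:universal}, the error of the second kind is at most $e^{-nR}$. The error of the first kind is at most $\exp\big(\frac{1-s}s(nR+\log g_n-d_n)\big)$. Proposition~\ref{pr:add} gives $d_n/n\to D_s(\rho\|\cF)$, and we optimize over $s$.\qed

\subsection{Proof of Optimality}

In the chart of Lemma~\ref{lm:min}, put $f(s,x)=(1-s)\big(D_s(\rho\|\sigma(x))-R\big)$. The simple Hoeffding bound shows that the limit superior on the left of \eqref{eq:H} is at most $\inf_{x\in\cB}\sup_sf(s,x)/s$. The function $f$ is concave in $s$, and it is continuous and convex on the compact ball $\cB$. For such functions, the infimum and supremum of $f(s,x)/s$ can be exchanged~\cite[Prop.~21]{HT}. Since all minimizers lie in $\sigma(\cB)$, the result is the right side of \eqref{eq:H}.\qed

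\section{Strong Converse Exponent}

\begin{theorem}\label{th:SC}
Let $\cF$ be D-invariant near a regular point, and let $a$ and $\cU$ be as in Proposition~\ref{pr:add}. Then \eqref{eq:SC} holds for all $\rho\in\cU$ and $0<R\le\tD_a(\rho\|\cF)$.
\end{theorem}

\subsection{Proof of Achievability}

Fix $k$, form $l=\lfloor n/k\rfloor$ blocks of $k$ copies, and discard the rest. Test $\rho^{\otimes kl}$ against $\omega_k^{\otimes l}$ at the rate $kR+1+\log g_k$ per block. By \eqref{eq:universal}, the error of the second kind against $\cF$ is at most $e^{-l(kR+1)}$, which is below $e^{-nR}$ for large $n$. The simple strong converse exponent therefore bounds the limit superior on the left of \eqref{eq:SC} by
\begin{align}
\sup_{s>1}\frac{s-1}s\bigg(R+\frac{1+\log g_k-\tD_s(\rho^{\otimes k}\|\omega_k)}k\bigg)
\le\sup_{s>1}\frac{s-1}s\Big(R-\tD_{\min\{s,a\}}(\rho\|\cF)\Big)+\frac{1+\log(3g_k^2)}k.
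\end{align}
Here we used monotonicity in $s$ and Proposition~\ref{pr:add}. The terms with $s>a$ are non-positive, whereas the supremum over $1<s\le a$ is non-negative. So the former can be dropped, and we let $k\to\infty$.\qed

\subsection{Proof of Optimality}

For each $s>1$, a minimizer $\sigma$ of $\tD_s(\rho\|\cdot)$ is faithful, because $\rho$ is. The simple result for $\{\sigma\}$ shows that the limit inferior on the left of \eqref{eq:SC} is at least $\frac{s-1}s(R-\tD_s(\rho\|\cF))$.\qed

\section{Stein's Lemma and Second Order}\label{sc:second}

\begin{theorem}\label{th:SO}
Let $\cF$ be D-invariant near a regular point, and let $\cU$ be as in Proposition~\ref{pr:add}. Then \eqref{eq:SO} holds for all $\rho\in\cU\setminus\cF$ and $r\in\mathbb R$.
\end{theorem}

The variance $V=V(\rho\|\sigma^*)$ is positive, since $\rho$ and $\sigma^*$ are distinct faithful states. Letting $r\to\pm\infty$ shows that \eqref{eq:SO} implies Stein's lemma, $S(\rho\|\cF)=D(\rho\|\cF)$. For $\rho\in\cF$ both sides of this identity vanish.

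\subsection{Proof of Achievability}

We use the moment generating function method of~\cite[Sec.~VII]{HT}. Pinch $\rho^{\otimes n}$ with respect to $\omega_n$, and measure in a common eigenbasis of the pinched state and $\omega_n$. Let $p_n$ and $q_n$ be the outcome distributions for $\rho^{\otimes n}$ and $\omega_n$. The spectral projectors of $\omega_n$ are linearly independent and permutation invariant, so there are at most $g_n$ of them. The pinching bound and Proposition~\ref{pr:add} give
\begin{align}
D_s(p_n\|q_n)=n\tD_s(\rho\|\cF)+O(\log n)\qquad\text{uniformly for }1<s\le\min\{a,2\}.
\end{align}
By Lemma~\ref{lm:min}, $\tD_s(\rho\|\cF)$ is a minimum over the compact ball $\cB$, with a unique minimizer at $s=1$. Danskin's theorem yields $\tD_{1+u}(\rho\|\cF)=D(\rho\|\cF)+uV/2+o(u)$ as $u\searrow0$. Thus, under $p_n$, the variable $J_n=\big(\log(p_n/q_n)-nD(\rho\|\cF)\big)/\sqrt n$ satisfies
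\begin{align}
\log\mathbb E\,e^{tJ_n}=\frac t{\sqrt n}\Big(D_{1+t/\sqrt n}(p_n\|q_n)-nD(\rho\|\cF)\Big)\to\frac{t^2V}2\qquad\text{for all }t>0.
\end{align}
Convergence of moment generating functions on an open interval to that of a given distribution implies convergence in law~\cite{MRS}. So $J_n$ is asymptotically normal with variance $V$.

Accept when $J_n\ge r+n^{-1/2}\log g_n$. The error of the first kind tends to $\Phi(r/\sqrt V)$. By \eqref{eq:universal}, the error of the second kind is at most $e^{-nD(\rho\|\cF)-\sqrt nr}$.\qed

\subsection{Proof of Optimality}

Replace $\cF$ by $\{\sigma^*\}$ and apply the simple second order expansion.\qed

\section{Stein Exponent without D-Invariance}\label{sc:general}

\begin{theorem}\label{th:local}
Let $\sigma$ be a regular point of $\cF$ with condition number $\kappa$, and define $\Lambda$ and $\Gamma$ by \eqref{eq:matrices} for a basis of $N_\sigma$. Then \eqref{eq:S} and \eqref{eq:D} hold as $\rho\to\sigma$, with constants depending only on $\cF$ and $\sigma$. Both matrices are real and positive definite, and
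\begin{align}
c(\kappa)\,\Lambda\le\Gamma\le\Lambda.\label{eq:order}
\end{align}
Moreover, $\Gamma=\Lambda$ if and only if $\cF$ is D-invariant at $\sigma$.
\end{theorem}

\begin{corollary}\label{co:main}
Let $\sigma_0$ be a regular point of $\cF$ and let $a>1$. The following are equivalent.
\begin{enumerate}[label=(\roman*),itemsep=0mm]
\item $\cF$ is D-invariant near $\sigma_0$.
\item For all $\rho$ in some neighborhood of $\sigma_0$, formula \eqref{eq:H} holds for $R>0$, formula \eqref{eq:SC} holds for $0<R\le\tD_a(\rho\|\cF)$, and formula \eqref{eq:SO} holds for all $r$ if $\rho\notin\cF$.
\item $S(\rho\|\cF)=D(\rho\|\cF)$ for all $\rho$ in some neighborhood of $\sigma_0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorems~\ref{th:H}--\ref{th:SO} show that (i) implies (ii), and we noted that (ii) implies (iii). If (i) fails, there are regular points $\sigma$ arbitrarily close to $\sigma_0$ with $\Gamma\ne\Lambda$. Choose a vector $\mm$ with $\mm^T\Lambda^{-1}\mm<\mm^T\Gamma^{-1}\mm$, and a traceless Hermitian $\delta$ with $\tr[\delta X_j]=\mm_j$. By Theorem~\ref{th:local}, the state $\rho=\sigma+u\delta$ violates (iii) for all small $u>0$.
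\end{proof}

The rest of this section proves Theorem~\ref{th:local}. We write $\eps=\|\rho-\sigma\|_1>0$ and $N=N_\sigma$. If $N=\{0\}$, then all nearby states belong to $\cF$ and there is nothing to prove.

\subsection{The Compressed Modular Operator}

Let $P$ be the orthogonal projector onto $N+iN$ for the inner product \eqref{eq:inner}, and let $\Theta=P\Delta P$, acting on $N+iN$. If $\Theta Y=xY$, then \eqref{eq:inner} gives, for all $X\in N+iN$,
\begin{align}
\langle X,\Theta Y^\dagger\rangle=\langle Y,X^\dagger\rangle=x^{-1}\langle Y,\Theta X^\dagger\rangle=x^{-1}\langle X,Y^\dagger\rangle.
\end{align}
So $Y^\dagger$ is an eigenvector with eigenvalue $1/x$. Consequently, for $X,H\in N$ and $z\in\mathbb C$,
\begin{align}
(\Theta^zH)^\dagger=\Theta^{-\bar z}H,\qquad\overline{\langle X,\Theta^zH\rangle}=\langle X,\Theta^{1-\bar z}H\rangle.\label{eq:kms}
\end{align}

The basis $\{X_j\}$ has Gram matrix $Z$, and $\Theta$ has the matrix $Z^{-1}Z^T$ in this basis. With $\ell(x)=\int_0^1x^udu$, we therefore have
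\begin{align}
\Lambda_{jk}=\langle X_j,\ell(\Theta)X_k\rangle,\qquad\Gamma_{jk}=\langle X_j,\ell(\Delta)X_k\rangle.
\end{align}
These matrices are positive definite. They are real by \eqref{eq:kms} and the same identity for $\Delta$.

Operator concavity gives $P\Delta^uP\le\Theta^u$ for $0\le u\le1$, and hence $\Gamma\le\Lambda$. If $\Gamma=\Lambda$, continuity forces equality for every $u$. At $u=\frac12$ this says $(P\Delta^{1/2}P)^2=P\Delta P$, that is, $(1-P)\Delta^{1/2}P=0$. So $\cF$ is D-invariant at $\sigma$. The converse is immediate. Next, the ratio of $\ell(x)$ to $(1+x)/2$ is $\tanh(y)/y$ with $y=\frac12\log x$. It lies between $c(\kappa)$ and $1$ for $x\in[1/\kappa,\kappa]$. Thus $c(\kappa)\ell(\Theta)\le c(\kappa)P\frac{1+\Delta}2P\le P\ell(\Delta)P$, which completes \eqref{eq:order}.

To prove \eqref{eq:D}, note that by \eqref{eq:pinsker} only states $\eta=\sigma+O(\eps)$ matter in the minimum. For these, Taylor expansion gives
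\begin{align}
D(\rho\|\eta)=\tfrac12\tr\big[(\rho-\eta)\,\mathcal J^{-1}(\rho-\eta)\big]+O(\eps^3),\qquad\mathcal J(X)=\int_0^1\sigma^uX\sigma^{1-u}du.
\end{align}
By \eqref{eq:curv}, we may minimize over $\sigma+T_\sigma$ instead of $\cF$, at a cost $O(\eps^3)$. By duality, the minimum of the quadratic term is the maximum of $\tr[X(\rho-\sigma)]-\frac12\tr[X\mathcal J(X)]$ over $X\in N+\mathbb R1$. Adding $u1$ to $X\in N$ lowers this by $u^2/2$. So the maximum is attained in $N$, where it equals $\frac12\mm^T\Gamma^{-1}\mm$.

\subsection{An Analytic Curve of Purifications}

Both directions of \eqref{eq:S} follow from one lemma, proved in Appendix~\ref{app:max}.

\begin{lemma}\label{lm:max}
Let $L>0$, and let $W$ be an entire matrix function with $W(0)=\rho^{1/2}$. Suppose that for $z=x+it$ with $0\le x\le1$ and $|t|\le L$, we have $W(z)\ne0$ and $4\|W'(z)\|_2^2\le\chi(x)\|W(z)\|_2^2$, where $\chi$ is continuous. Let $c\ge0$ and $b$ be real numbers and let $0<B\le1$ be a matrix. Suppose that for each $|t|\le L$ there is a matrix $Y_t\ge e^{-c}1$ with
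\begin{align}
\tr\big[Y_t^{-1}WBW^\dagger\big]\le e^b\tr\big[WW^\dagger\big]\qquad\text{at }z=1+it.
\end{align}
Then every operator $\Omega$ with $\Omega\ge Y_t^{\otimes n}$ for all $|t|\le L$ satisfies
\begin{align}
\tr[\rho\log B]-\frac1n\tr[\rho^{\otimes n}\log\Omega]\le b+\int_0^1(1-x)\chi(x)\,dx+\frac{2(c+|b|)}{\cosh L}.
\end{align}
\end{lemma}

Let $H=\sum_j(\Lambda^{-1}\mm)_jX_j\in N$. Then $H=O(\eps)$, and $\langle X,\ell(\Theta)H\rangle=\tr[\rho X]$ for all $X\in N$. The function $h(x)=\langle H,\Theta^xH\rangle$ satisfies $h(x)=h(1-x)$ by \eqref{eq:kms}, so
\begin{align}
I:=\int_0^1(1-x)h(x)\,dx=\tfrac12\,\mm^T\Lambda^{-1}\mm.
\end{align}
Define
\begin{align}
G(z)=\rho^{1/2}-v(z)\,\sigma^{1/2},\qquad v(z)=\int_0^{z/2}\Theta^wH\,dw.
\end{align}
Set $L=3\log(1/\eps)$ and $\bar\eps=\eps L$, so that $1/\cosh L\le2\eps^3$ and $\bar\eps^{\,3}=O(\eps^{5/2})$. Uniformly for $z=x+it$ with $|x|\le1$ and $|t|\le L$, we have $v=O(\bar\eps)$ and
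\begin{align}
GG^\dagger=\rho-v\sigma-\sigma v^\dagger+O(\bar\eps^{\,2}),\qquad\|G\|_2^2=1+O(\bar\eps^{\,2}),\qquad4\|G'\|_2^2=h(x).\label{eq:G}
\end{align}
The middle estimate uses $\tr[\sigma v]=0$.

The curve is chosen to reach the model along the line $x=1$. Indeed, for $X\in N$, \eqref{eq:kms} gives
\begin{align}
\tr[X(v\sigma+\sigma v^\dagger)]=2\re\langle X,v\rangle=\bigg(\int_0^{z/2}+\int_{1-\bar z/2}^1\bigg)\langle X,\Theta^wH\rangle\,dw.
\end{align}
For $x=1$ the two paths join, and the result is $\tr[\rho X]$. So $\rho-\sigma-v\sigma-\sigma v^\dagger\in T_\sigma$ on this line. By \eqref{eq:curv}, there are states $\eta_t\in\cF$ such that, at $z=1+it$ with $|t|\le L$,
\begin{align}
GG^\dagger=\eta_t+O(\bar\eps^{\,2}),\qquad\tr[XGG^\dagger]=O(\bar\eps^{\,2}\|X\|_\infty)\quad\text{for }X\in N.\label{eq:edge}
\end{align}

\subsection{Proof of Achievability}

We apply Lemma~\ref{lm:max} with $W(z)=G(-z)$, $B=1$ and $Y_t=1+H_t$, where
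\begin{align}
H_t:=v(1-it)-v(-1-it)=\int_{-1/2}^{1/2}\Theta^{u-it/2}H\,du.
\end{align}
By \eqref{eq:kms}, $H_t$ is Hermitian and so lies in $N$. It is $O(\eps)$, and
\begin{align}
\tr[\sigma H_t^2]=\int_{-1/2}^{1/2}\int_{-1/2}^{1/2}h(u+u')\,du\,du'=I+\int_0^1(1-x)h(-x)\,dx.\label{eq:Ht}
\end{align}
We have $W(1+it)=G(1-it)+H_t\sigma^{1/2}$. At this point, \eqref{eq:edge} gives $\tr[H_tWW^\dagger]=2\tr[\sigma H_t^2]+O(\bar\eps^{\,3})$. Expanding $Y_t^{-1}=1-H_t+H_t^2+O(\eps^3)$, we see that we may take $b=-\tr[\sigma H_0^2]+O(\bar\eps^{\,3})$. We may also take $c=\log2$ and, by \eqref{eq:G}, $\chi(x)=(1+O(\bar\eps^{\,2}))h(-x)$.

For a block length $k$, let $\Omega$ be the sum of $g_k$ tensor powers that Lemma~\ref{lm:universal} provides for $\{Y_t:|t|\le L\}$. Lemma~\ref{lm:max} and \eqref{eq:Ht} give
\begin{align}
\frac1k\tr[\rho^{\otimes k}\log\Omega]\ge I-O(\bar\eps^{\,3}),
\end{align}
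uniformly in $k$. Let $\cG=\{\eta\in\cF:\|\eta-\sigma\|_1\le r\}$. For $\eta\in\cG$, \eqref{eq:curv2} gives $\tr[\eta^{\otimes k}\Omega]\le g_ke^{kO(\eps r^2)}$.

Measure $\log\Omega$ on each of many blocks, and accept if the average outcome is at least $\tr[\rho^{\otimes k}\log\Omega]-1$. The error of the first kind vanishes by the law of large numbers. Markov's inequality for the product of the observed eigenvalues of $\Omega$ bounds the error of the second kind. Letting $k\to\infty$, we obtain
\begin{align}
S(\rho\|\cG)\ge I-O(\bar\eps^{\,3}+\eps r^2).
\end{align}

Take $r=C_1\eps^{3/4}$. For small $\eps$, the rest of $\cF$ has distance at least $r/2$ from $\rho$. We use \eqref{eq:tomo} and \eqref{eq:split} with $u=\sqrt\eps$. The second entry of the minimum in \eqref{eq:split} is at least $c_0C_1^2\eps^2/4$, which exceeds $I=O(\eps^2)$ for a large enough constant $C_1$. Hence $S(\rho\|\cF)\ge I-O(\eps^{5/2})$.\qed

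\subsection{Proof of Optimality}

This time we apply Lemma~\ref{lm:max} with $W=G$, $B=\rho$, $Y_t=\eta_t$ and $\Omega=g_n\omega_n$. The states $\eta_t$ are close to $\sigma$, so $c$ can be chosen independently of $\eps$. At $z=1+it$, write $GG^\dagger=\eta_t+E$ with $E=O(\bar\eps^{\,2})$. Since $G=\sigma^{1/2}+O(\bar\eps)$ is invertible,
\begin{align}
G^\dagger\eta_t^{-1}G-1=G^\dagger\eta_t^{-1}E\,(GG^\dagger)^{-1}G=\sigma^{-1/2}E\sigma^{-1/2}+O(\bar\eps^{\,3}).
\end{align}
Therefore $\tr[\eta_t^{-1}G\rho G^\dagger]=1+\tr E+O(\bar\eps^{\,3})=\tr[GG^\dagger]+O(\bar\eps^{\,3})$. So we may take $b=O(\bar\eps^{\,3})$ and $\chi=(1+O(\bar\eps^{\,2}))h$. The lemma gives, for every $n$,
\begin{align}
\frac1nD(\rho^{\otimes n}\|\omega_n)\le I+O(\bar\eps^{\,3})+\frac{\log g_n}n.
\end{align}
A test with errors $\alpha_n$ and at most $e^{-nR}$ accepts the mixture $\omega_n$ with probability at most $e^{-nR}$. Data processing then gives $D(\rho^{\otimes n}\|\omega_n)\ge(1-\alpha_n)nR-\log2$. If $\alpha_n\to0$, it follows that $R\le I+O(\bar\eps^{\,3})$. This completes the proof of Theorem~\ref{th:local}.\qed

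\section{Examples}\label{sc:examples}

We return to correlation detection. Let $\tau_A$ be faithful and $0<p<1$. Let $\cM$ be a compact $C^2$ submanifold, without boundary, of the projective space of pure states on $B$. With $\pi_B$ the maximally mixed state, consider
\begin{align}
\cF_\cM:=\big\{\tau_A\otimes\big((1-p)|\psi\rangle\langle\psi|+p\,\pi_B\big):\ \psi\in\cM\big\}.
\end{align}

\begin{corollary}
The identity $S(\rho\|\cF_\cM)=D(\rho\|\cF_\cM)$ holds on a neighborhood of $\cF_\cM$ if and only if $\cM$ is a complex projective variety (possibly disconnected). In that case \eqref{eq:H}--\eqref{eq:SO} hold on a neighborhood too, in the ranges of Corollary~\ref{co:main}.
\end{corollary}

\begin{proof}
All points of $\cF_\cM$ are regular. Identify the tangent space of $\cM$ at $\psi$ with a real subspace of $\psi^\perp$. The tangent vectors of the model are $\tau_A\otimes(|\phi\rangle\langle\psi|+|\psi\rangle\langle\phi|)$, with $\phi$ in this subspace. The map $\Delta^{it}$ multiplies $\phi$ by $\kappa_B^{-it}$, where $\kappa_B=1+|B|(1-p)/p>1$. So D-invariance says that every tangent space of $\cM$ is a complex subspace.

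In that case $\cM$ is locally the graph of a map that satisfies the Cauchy--Riemann equations, so it is a complex submanifold. By Chow's theorem, a compact complex submanifold of projective space is algebraic. Conversely, a variety has complex tangent spaces on its dense non-singular part, and hence on all of $\cM$ by continuity. Now apply Corollary~\ref{co:main} at every point.
\end{proof}

Pure product states, spin coherent states and Slater determinants form smooth varieties. In the following three examples we take $A$ to be trivial.

\paragraph*{No commuting universal state.}
Let $\cM$ be a smooth curve of degree at least two in $\mathbb{CP}^2$, so that the formulas hold near $\cF_\cM$. Suppose that mixtures $\omega_n'$ of tensor powers from the model satisfied $\eta^{\otimes n}\le e^{o(n)}\omega_n'$ and commuted with $\eta^{\otimes n}$, for all $\eta\in\cF_\cM$. For $\sigma,\eta\in\cF_\cM$, the powers of $\eta'=\sigma^{it}\eta\sigma^{-it}$ would obey the same bound. Then $S(\eta'\|\cF_\cM)=0$, and $\eta'\in\cF_\cM$ by \eqref{eq:tomo}. Taking two distinct non-orthogonal points of $\cM$, we would find a circle in $\cM$ that lies on the projective line through them. But $\cM$ meets each line in finitely many points. So this model has no universal state of the kind used in~\cite{HT}.

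\paragraph*{The factor $c(\kappa)$ is attained.}
Let $\cM$ consist of the vectors with real amplitudes, and let $\sigma$ correspond to $|1\rangle$. Denote its two distinct eigenvalues by $\lambda_1>\lambda_2$. The space $N_\sigma$ contains $X=i|2\rangle\langle1|-i|1\rangle\langle2|$, and $X$ can be completed to a basis by matrices whose $(1,2)$ entry vanishes. Matrix units are orthogonal eigenvectors of $\Delta$. So $X$ contributes separate $1\times1$ blocks to $\Lambda$ and $\Gamma$, equal to $\lambda_1+\lambda_2$ and $2(\lambda_1-\lambda_2)/\log\kappa$. The depolarized version of $\cos u\,|1\rangle+i\sin u\,|2\rangle$ is $\rho_u=\sigma+(1-p)uX+O(u^2)$. Theorem~\ref{th:local} gives
\begin{align}
\lim_{u\to0}\frac{S(\rho_u\|\cF_\cM)}{D(\rho_u\|\cF_\cM)}=c(\kappa).
\end{align}
Every $\kappa>1$ occurs for some $p$, and the ratio tends to zero with $p$. This happens already for a qubit.

\paragraph*{Locality is necessary.}
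We use the geometric mean argument of~\cite{MSW}. Let $\cM=\{|0\rangle,|+\rangle\}$ for a qubit. The model $\{\sigma_1,\sigma_2\}$ has zero tangent spaces, so it is D-invariant. The geometric mean of its elements is $\sigma_1\#\sigma_2=\sqrt{\det\sigma_1/\det(\sigma_1+\sigma_2)}\,(\sigma_1+\sigma_2)$, which is at least a constant times $\sqrt p\,1$. Since $\sigma_1^{\otimes n}+\sigma_2^{\otimes n}\ge2(\sigma_1\#\sigma_2)^{\otimes n}$, every $\rho$ has $S(\rho\|\cF_\cM)\le\frac12\log\frac1p+O(1)$. However, the pure state whose Bloch vector is opposite to the bisector of the two has $D(\rho\|\cF_\cM)\ge\cos^2(\pi/8)\log\frac1p$, which is larger for small $p$.

\appendix

\section{Proof of Lemma~\ref{lm:two}}\label{app:two}

Both sides scale in the same way with $K$, so let $\mu=1$. Then $\|E\|_\infty\le1/\lambda$. Put $G_0=\xi^{1/2}$ and $A=E-1$. In an eigenbasis of $\xi$,
\begin{align}
\beta:=\tr[(G_0A)^2]=\sum_{i,j}\sqrt{\xi_i\xi_j}\,|A_{ij}|^2\ge\lambda\|A\|_2^2\ge\lambda\|G_0A\|_2^2.\label{eq:beta}
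\end{align}
Also $\beta\le\|G_0A\|_2^2=\tr[\xi E^2]-1\le1/\lambda$.

The matrix $G_0K^\dagger$ is a unit vector in $\mathbb M$. Write $U=xG_0K^\dagger+U_1$, with $U_1$ orthogonal to it, and let $y=\|U_1\|_2$. Then $|x|^2+y^2=1$ and
\begin{align}
UK=xG_0+G_1,\qquad G_1=xG_0A+U_1K,\qquad\tr[G_0G_1]=0.
\end{align}
Hence $P_\zeta(UK)=x^2-\zeta\tr[G_1^2]$. Using $\|U_1K\|_2\le y/\sqrt\lambda$ and \eqref{eq:beta}, we obtain
\begin{align}
|P_\zeta(UK)|&\le|x|^2|1-\zeta\beta|+2|\zeta||x|y\frac{\sqrt\beta}\lambda+\frac{|\zeta|y^2}\lambda\\
&\le|x|^2\Big(1-\beta\re\zeta+\frac{|\zeta|^2\beta^2}2+\frac{4|\zeta|^2\beta}{\lambda^2}\Big)+y^2\Big(\frac14+\frac{|\zeta|}\lambda\Big).
\end{align}
Since $\beta\le\lambda^{-2}$ and $|\zeta|^2\le\frac{\lambda^2}{10}\re\zeta$, the first bracket is at most $1-\frac12\beta\re\zeta$. The hypothesis also gives $|\zeta|\le\lambda^2/10$. So the second bracket is at most $\frac7{20}$, while $\beta\re\zeta\le\frac1{10}$. Both brackets are therefore at most $1-\frac12\beta\re\zeta$, and \eqref{eq:beta} gives the claim.\qed

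\section{Proof of Lemma~\ref{lm:max}}\label{app:max}

On the rectangle $0\le x\le1$, $|t|\le L$, define the smooth function
\begin{align}
f(z)&=\frac1n\log\big\|\Omega^{-z/2}\big(W(z)B^{z/2}\big)^{\otimes n}\big\|_2^2-\log\|W(z)\|_2^2\\
&=\frac1n\log\tr\big[\Omega^{-x}(WB^xW^\dagger)^{\otimes n}\big]-\log\tr[WW^\dagger].
\end{align}
The first term is subharmonic, as the logarithm of the norm of a holomorphic function. The Laplacian of $\log\|W\|_2^2$ is at most $4\|W'\|_2^2/\|W\|_2^2\le\chi(x)$. So $f+\Psi(x)$ is subharmonic, where $\Psi(x)=\int_0^x(x-y)\chi(y)\,dy$. By convexity, $\Psi(x)\le x\Psi(1)$.

We have $f=0$ for $x=0$. For $x=1$ we have $f\le b$, because $\Omega^{-1}\le(Y_t^{-1})^{\otimes n}$. Everywhere, $f\le cx$, because $\Omega\ge e^{-cn}1$ and $B\le1$. Since $x\le2\sin x$ on $[0,1]$, the subharmonic function
\begin{align}
f(z)+\Psi(x)-x\big(b+\Psi(1)\big)-2(c+|b|)\,\frac{\sin x\cosh t}{\cosh L}
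\end{align}
is non-positive on all four sides, and hence on the rectangle. It vanishes at $z=0$, so its derivative in $x$ is non-positive there. Finally, the terms involving $W'(0)$ cancel in $\partial_xf(0)$, leaving
\begin{align}
\partial_xf(0)=\tr[\rho\log B]-\frac1n\tr[\rho^{\otimes n}\log\Omega].
\end{align}
This proves the lemma.\qed

\end{document}
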